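\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\raw}{\mathrm{raw}}
\newcommand{\osc}{\mathrm{osc}}

\begin{document}

\title{Honest calibration assessment for multiclass predictions\\ under isotonicity in the odds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Predictions for an outcome with $k$ classes are calibrated if the true class probabilities, given the prediction, equal the predicted ones. For two classes, isotonicity of the calibration curve suffices for honest confidence bands. For three or more classes there is no natural total order of the predictions, and we show that cyclic monotonicity does not guarantee bands that shrink. We assume instead that the probability of each class is non-decreasing in its predicted odds against the other classes. For independent outcomes and predictions with positive entries, we construct bands that have finite sample coverage under this assumption alone. For fixed $k$, their root mean square width is of order at most $(\log n/n)^{1/(k+1)}$, without smoothness and wherever the predictions lie. This rate is minimax optimal, and it improves when the true probability vectors lie near a set of lower dimension. Under the same assumption we give an honest upper confidence bound for the mean squared calibration error. For calibrated predictions it is of order $n^{-4/(k+3)}$ if $k\le5$ and $n^{-2/(k-1)}$ if $k\ge5$. Both orders are optimal for the least favourable placement of the predictions.
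\end{abstract}

\section{Introduction}\label{sec:intro}

Let $Y_1,\dots,Y_n$ be independent outcomes, each falling into one of $k\ge2$ classes and coded as a unit vector in $\mathbb R^k$. Write $\Delta$ for the set of probability vectors in $\mathbb R^k$ and $\Delta^\circ$ for those with positive entries. Each outcome comes with a fixed prediction $x_i=(x_{i1},\dots,x_{ik})\in\Delta^\circ$, and $\E Y_i=p(x_i)$ for an unknown calibration map $p\colon\Delta^\circ\to\Delta$. We refer to $(x_1,\dots,x_n)$ as the design. For $v,v'\in\Delta^\circ$, write $v\preceq_jv'$ if $v_j/v_l\le v_j'/v_l'$ for all $l$, so that $v'$ gives class $j$ at least as good odds as $v$ against every competitor. We call $p$ isotonic if
\begin{equation}\label{eq:iso}
p_j(v)\le p_j(v')\quad\text{whenever } v\preceq_jv',\qquad j=1,\dots,k .
\end{equation}
For $k=2$ this is ordinary isotonicity of the calibration curve.

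The predictions are calibrated if $p$ is the identity. Goodness-of-fit tests can refute calibration, but a user usually wants evidence that it holds approximately. For $k=2$, Dimitriadis et al.\ (2023) obtain such evidence from honest confidence bands. These are data-dependent functions $L,U$ such that, for a given $\alpha\in(0,1)$ and every isotonic $p$,
\begin{equation}\label{eq:coverage}
\pr\{L_j\le p_j\le U_j\text{ on }\Delta^\circ\text{ for all }j\}\ge1-\alpha .
\end{equation}
A band that stays close to the identity rejects the inverted null hypothesis of substantial miscalibration. Their construction rests on the fact that any two binary predictions are comparable.

The obstacle for $k\ge3$ is that each $\preceq_j$ is a coordinatewise order in $k-1$ dimensions. Arbitrarily many predictions can be pairwise incomparable in this order, and then the isotonicity of $p_j$ places no restriction on its values at these points. A common remedy in multivariate isotonic regression is to let the design fill a region evenly. That is hard to justify here, because the design is the output of a classifier and may well be concentrated on curves or surfaces.

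We show that no condition on the design is needed. Since the class probabilities add up to one, the $k$ conditions in \eqref{eq:iso} act together much like a total order. Given a class $j$ and any $2k-1$ predictions, the value of $p_j$ at one of them is enclosed by two affine functions of the values of $p$ at the others, and the two bounds coincide if $p$ is constant. This has three consequences for isotonic $p$.

First, there is a band satisfying \eqref{eq:coverage}, with no tuning parameter, whose root mean square width is $\mathcal O\{(\log n/n)^{1/(k+1)}\}$ for fixed $k$ and $\alpha$, uniformly over all designs and all isotonic maps. No honest band has a better worst-case rate, the logarithm included.

Second, the band adapts to the design. Suppose that the predictions are calibrated and that the product of the two largest entries of each is at least $\tau$. Then, for fixed $\alpha\le1/4$ and every such design, the expected average width is within a factor $\mathcal O\{k^{5/2}(\log n)^{1/2}/\tau\}$ of that of any honest band.

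Third, the mean squared calibration error can be certified with fewer observations than a band requires. For fixed $k$ and calibrated predictions, showing that this error is at most $\epsilon^2$ takes of order $\epsilon^{-\max\{(k+3)/2,\,k-1\}}$ observations in the worst design, and that many suffice in every design.

Assumption \eqref{eq:iso} says that raising one logit, with the others held fixed, never makes another class more probable. In demand theory this is the condition of weak substitutes (Berry et al., 2013). It holds for the identity and for all maps $p_j(v)\propto c_jv_j^\beta$ with $c_j>0$ and $\beta\ge0$, which describe overconfidence, underconfidence and changed class prevalences. It also holds for the discontinuous rules that select the class maximizing $c_jv_j$, with ties broken in a fixed order, and for all mixtures of isotonic maps. It can fail, for instance when two classes are so easily confused that a higher prediction for one makes the other more likely. Appendix~\ref{app:violation} treats such violations.

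Earlier work on multiclass calibration often reduces the problem to binary ones (Gupta and Ramdas, 2022) or tests the null hypothesis of calibration (Fagerland et al., 2008; Widmann et al., 2019). Gopalan et al.\ (2024) study weaker notions of calibration and the cost of the stronger ones. Lee et al.\ (2023) and Sun et al.\ (2024) derive optimal tests and asymptotic confidence intervals for calibration errors under H\"older smoothness. Some assumption is unavoidable even for $k=2$ (Barber, 2020). Honest bands for a real-valued isotonic function are given by D\"umbgen (2003) and Yang and Barber (2019) in one dimension, and by Datta et al.\ (2024) in the white noise model on a cube. Multiclass versions of isotonic regression have been proposed for recalibration by Berta et al.\ (2024), who split the simplex recursively into $k$ regions, and by Bao et al.\ (2026), who use cyclic monotonicity. We know of no earlier band for a multiclass calibration map that is honest under monotonicity alone and shrinks for every design.

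Our results are theoretical, and we have not optimized the constants. The lower bounds show that the worst-case rates must deteriorate with $k$. For many classes, our width guarantees are therefore informative only if the true probability vectors occupy a small part of the simplex.

\section{Construction of the confidence bands}\label{sec:construction}

The map $v\mapsto\{\log(v_j/v_l)\}_{l\ne j}$ is a bijection from $\Delta^\circ$ to $\mathbb R^{k-1}$ that turns $\preceq_j$ into the coordinatewise order. We therefore call $\{v\colon z\preceq_jv\preceq_jz'\}$ a $j$-rectangle. Let $\mathcal R_j$ consist of the non-empty sets of the form $\{i\colon z\preceq_jx_i\preceq_jz'\}$, so that $|\mathcal R_j|\le n^{2k-2}$. For $R\in\mathcal R_j$ put $Z_{Rj}=\sum_{i\in R}Y_{ij}$, and let
\[
\lambda=\log(2kn^{2k-2}/\alpha),\qquad\delta=e^{-\lambda}.
\]
Denote by $\ell^\delta(Z,m)$ and $u^\delta(Z,m)$ the lower and upper bounds of Clopper and Pearson (1934), each at level $1-\delta$, for $Z$ successes in $m$ trials. If $Z$ is a sum of independent Bernoulli variables with means $q_1,\dots,q_m$, then
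\begin{gather}
\pr\{\min_iq_i\le u^\delta(Z,m)\}\ge1-\delta,\qquad
\pr\{\max_iq_i\ge\ell^\delta(Z,m)\}\ge1-\delta,\label{eq:cp1}\\
Z/m-\sqrt{\lambda/(2m)}\le\ell^\delta(Z,m),\qquad
u^\delta(Z,m)\le Z/m+\sqrt{\lambda/(2m)};\label{eq:cp2}
\end{gather}
see Dimitriadis et al.\ (2023, Lemma B1 and Corollary B1 of the arXiv version).

The first step applies their construction to each class in its own order:
\begin{align*}
U_j^\raw(v)&=\inf\{u^\delta(Z_{Rj},|R|)\colon R\in\mathcal R_j,\ v\preceq_jx_i\text{ for all }i\in R\},\\
L_j^\raw(v)&=\sup\{\ell^\delta(Z_{Rj},|R|)\colon R\in\mathcal R_j,\ x_i\preceq_jv\text{ for all }i\in R\},
\end{align*}
with $\inf\emptyset=1$ and $\sup\emptyset=0$. By \eqref{eq:iso}, \eqref{eq:cp1} and Bonferroni's inequality, these raw bounds satisfy \eqref{eq:coverage}. They need not shrink, however. Let $x_{ij}\propto\exp(jt_i)$ with distinct real numbers $t_i$. For $1<j<k$ no two predictions are comparable under $\preceq_j$, so the raw bounds for $p_j(x_i)$ rest on a single observation.

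The second step passes information between the classes at auxiliary points $z$, which need not be among the predictions. If $z\preceq_jv$, then $p_j(v)\ge p_j(z)=1-\sum_{l\ne j}p_l(z)$, and the reverse inequality holds if $v\preceq_jz$. Inserting the raw bounds for $p_l(z)$ proves the following result.

\begin{theorem}\label{thm:coverage}
For $v\in\Delta^\circ$ and $j=1,\dots,k$, let
\begin{align}
L_j(v)&=\max\Bigl[L_j^\raw(v),\ \sup_{z\colon z\preceq_jv}\Bigl\{1-\sum_{l\ne j}U_l^\raw(z)\Bigr\}\Bigr],\label{eq:L}\\
U_j(v)&=\min\Bigl[U_j^\raw(v),\ \inf_{z\colon v\preceq_jz}\Bigl\{1-\sum_{l\ne j}L_l^\raw(z)\Bigr\}\Bigr].\label{eq:U}
\end{align}
Then $(L,U)$ satisfies \eqref{eq:coverage} for every design and every isotonic $p$.
\end{theorem}

For $k=2$ the second step changes nothing, and $(L_1,U_1)$ is the raw band of Dimitriadis et al.\ (2023) up to the value of $\delta$.

The raw bounds depend on $z$ only through its position relative to the hyperplanes $\log(z_j/z_l)=\log(x_{ij}/x_{il})$. For fixed $k$, the band can thus be evaluated by enumeration in time polynomial in $n$. Coverage is retained if only some of the rectangles and auxiliary points are used. Section~\ref{sec:theory} describes a selection that is polynomial in $k$ as well.

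\section{Relation to other notions of monotonicity}\label{sec:relation}

The following lemma explains why the second step succeeds. For $k=2$ and $m=1$, it expresses the fact that one of any three numbers lies between the other two. All remaining proofs are in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:sandwich}
Let $j$ be a class, let $m\ge1$, and let $S\subset\{1,\dots,n\}$ have more than $2(k-1)m$ elements. There are points $z,z'\in\Delta^\circ$ and a partition of $S$ into sets $G_l,G_l'$ $(l\ne j)$ of size $m$ and a remainder $T$, all depending only on the predictions, such that
\begin{equation}\label{eq:config}
z\preceq_lx_i\ \ (i\in G_l),\qquad x_i\preceq_lz'\ \ (i\in G_l'),\qquad z\preceq_jx_i\preceq_jz'\ \ (i\in T).
\end{equation}
Consequently, every isotonic $p$ satisfies $A\le p_j(x_i)\le B$ for all $i\in T$, where
\begin{equation}\label{eq:AB}
A=1-\frac1m\sum_{l\ne j}\sum_{h\in G_l}p_l(x_h),\qquad
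B=1-\frac1m\sum_{l\ne j}\sum_{h\in G_l'}p_l(x_h).
\end{equation}
\end{lemma}

Other extensions of binary isotonicity behave very differently. A map is cyclically monotone if there is a convex function on $\mathbb R^k$ that has $p(v)$ as a subgradient at each $v\in\Delta^\circ$. One might also impose \eqref{eq:iso} on all classes except a reference class. Both assumptions reduce to isotonicity for $k=2$, and both admit the identity. To compare them with \eqref{eq:iso}, define the width of a band and the mean squared calibration error by
\[
W(v)=\max_j\{U_j(v)-L_j(v)\}^+,\qquad M(p)=\frac1n\sum_{i=1}^n\|p(x_i)-x_i\|_2^2 .
\]
A band, or an upper confidence bound for $M(p)$, is honest over a class of maps if it has coverage at least $1-\alpha$ for each member. If no class is named, we mean the isotonic maps.

\begin{theorem}\label{thm:necessity}
Let $k\ge3$. Let $\mathcal P$ be either the class of cyclically monotone maps, or the class of maps satisfying \eqref{eq:iso} for $j=1,\dots,k-1$. For every $n$ there is a design for which the following holds when $p$ is the identity.

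\noindent(i) Any band that is honest over $\mathcal P$ has $\min_iW(x_i)\ge k^{-3/2}/2$ with probability at least $1-2\alpha$.

\noindent(ii) Any upper confidence bound for $M(p)$ that is honest over $\mathcal P$ is at least $1/(4k^2)$ with probability at least $1-\alpha$.
\end{theorem}

In particular, none of the $k$ conditions in \eqref{eq:iso} can be dropped from the results below.

\section{Theoretical properties of the confidence bands}\label{sec:theory}

Unless stated otherwise, $W$ is now the width of the band in Theorem~\ref{thm:coverage}. For a non-empty index set $S$, put
\[
\osc(S)=\sum_{l=1}^k\Bigl\{\max_{i\in S}p_l(x_i)-\min_{i\in S}p_l(x_i)\Bigr\}.
\]
Let $\mathcal N(\epsilon)$ be the smallest number of closed $\|\cdot\|_\infty$-balls of radius $\epsilon$ that cover $\{p(x_1),\dots,p(x_n)\}$, and set
\[
w_n=12k^2(\lambda/n)^{1/(k+1)} .
\]

\begin{theorem}\label{thm:width}
Let $p$ be isotonic and let the design be arbitrary. With probability at least $1-n^{-2}$, the following statements hold simultaneously.

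\noindent(i) For every non-empty $S\subset\{1,\dots,n\}$ and every integer $m\ge1$, all but at most $2k(k-1)m$ indices $i\in S$ satisfy
\[
W(x_i)\le(k-1)\bigl\{\osc(S)+4\sqrt{\lambda/m}\bigr\}.
\]

\noindent(ii) For every $\epsilon>0$,
\[
\#\{i\colon W(x_i)>6k^2\epsilon\}\le4\lambda\,\mathcal N(\epsilon)/\epsilon^2 .
\]

\noindent(iii) For every $t>0$,
\[
\frac1n\#\{i\colon W(x_i)>tw_n\}\le t^{-(k+1)},\qquad\text{and}\qquad\frac1n\sum_{i=1}^nW(x_i)^2\le3w_n^2 .
\]
\end{theorem}

By part (i), the band is narrow on most of any large set on which $p$ varies little, whatever the shape of that set. Some exceptions are unavoidable already for $k=2$, for instance next to a jump of $p$. Part (ii) involves only the values of $p$, and not the location of the predictions. If $\mathcal N(\epsilon)\le C\epsilon^{-s}$ for some $s\ge0$ and all $\epsilon$ between $(\lambda/n)^{1/(s+2)}$ and $1$, then integration over $\epsilon$ shows that the average width is $\mathcal O\{k^2(\lambda/n)^{1/(s+2)}\}$. For example, if the true probability vectors lie along a curve of bounded length, the binary rate $(\log n/n)^{1/3}$ holds for any fixed number of classes.

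The guarantee extends to a future prediction.

\begin{corollary}\label{cor:new}
Let $X_1,\dots,X_{n+1}$ be independent with an arbitrary common distribution on $\Delta^\circ$. Given these, let the model of Section~\ref{sec:intro} hold with $x_i=X_i$, $i\le n$, and a fixed isotonic $p$. Then
\[
\pr\{W(X_{n+1})>tw_n\}\le t^{-(k+1)}+n^{-2},\qquad t>0 .
\]
\end{corollary}

The rate $w_n$ cannot be improved, even by a band that is tailored to calibrated predictions.

\begin{theorem}\label{thm:minimax}
Fix $k$ and $\alpha$. There are a constant $c_k>0$ and a sequence of designs with the following property. If $p$ is the identity, then for any sequence of honest bands, with probability at least $1-\alpha-o(1)$,
\[
\#\bigl\{i\colon W(x_i)\ge c_k(\log n/n)^{1/(k+1)}\bigr\}\ge n/4 .
\]
\end{theorem}

A least favourable design says little about the design at hand. To obtain a benchmark for each design, let
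\[
r_i=\min\bigl[\epsilon>0\colon\epsilon^2\,\#\{h\colon\|p(x_h)-p(x_i)\|_\infty\le\epsilon\}\ge1\bigr]\in[n^{-1/2},1].
\]
This is the accuracy one would reach by averaging outcomes, if one were told which of them have true probabilities close to $p(x_i)$. Let $\tau_i$ be the product of the two largest entries of $x_i$.

\begin{theorem}\label{thm:design}
Let the design be arbitrary.

\noindent(i) For every isotonic $p$, the band in Theorem~\ref{thm:coverage} satisfies
\[
\E\sum_{i=1}^nW(x_i)\le37k^2\sqrt\lambda\,\sum_{i=1}^nr_i .
\]

\noindent(ii) If $p$ is the identity and $\alpha\le1/4$, then every honest band satisfies $\E W(x_i)\ge\tau_ir_i/8$ for all $i$.
\end{theorem}

For calibrated predictions and $\alpha\le1/4$, the expected average width is therefore optimal up to the factor $296k^2\sqrt\lambda/\min_i\tau_i$. This comparison becomes weak if predictions are close to a vertex of the simplex, and we do not claim optimality for each such design.

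When $p$ is the identity, the proof of part (i) applies Lemma~\ref{lem:sandwich} only to the at most $n^2$ sets $\{h\colon\|x_h-x_i\|_\infty\le\epsilon\}$, with $m\le n$. Each application amounts to two transportation problems. Keeping only the resulting points $z,z'$ and the smallest $l$-rectangles around the sets $G_l,G_l'$ gives a band that is computable in time polynomial in both $n$ and $k$. It is honest, and it satisfies part (i) for calibrated predictions.

\section{Inverted goodness-of-fit tests}\label{sec:test}

The quantity $M(p)$ is the expected gain in mean Brier score from replacing each $x_i$ with $p(x_i)$. An honest upper bound $\hat M$ yields a level $\alpha$ test of $\mathbb H_0\colon M(p)>\epsilon^2$, which rejects if $\hat M\le\epsilon^2$. The band provides such a bound, of order $w_n^2$ for calibrated predictions. We now construct one of the smaller order
\[
\rho_n=\max\{n^{-4/(k+3)},\,n^{-2/(k-1)}\}.
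\]

The square of a Bernoulli mean has no unbiased estimator based on one observation. But $a\le d\le b$ implies
\begin{equation}\label{eq:bd}
d^2\le d^2+(d-a)(b-d)=d(a+b)-ab,
\end{equation}
as in the variance inequality of Bhatia and Davis (2000). The right-hand side contains no square, so it can be estimated without bias from independent estimates of $a$, $b$ and $d$. Lemma~\ref{lem:sandwich} supplies these.

For each class $j$ separately, start with $I=\{1,\dots,n\}$ and repeat the following round as long as $N=|I|\ge4k$. Set
\[
m=\max\Bigl\{1,\Bigl\lfloor\frac{N^{(5-k)/(k+3)}}{4k}\Bigr\rfloor\Bigr\},\qquad
K=\Bigl\lfloor\Bigl(\frac N{4km}\Bigr)^{1/(k-1)}\Bigr\rfloor,\qquad\eta=\sqrt{m/N}.
\]
Divide $[0,1]^{k-1}$ into $K^{k-1}$ equal cubes, and assign each $i\in I$ to a cube by the first $k-1$ entries of $x_i$. Within each cube, form as many disjoint groups of size $(2k-1)m$ as possible, without reference to the outcomes. Apply Lemma~\ref{lem:sandwich} to each group, so that $|T|=m$. Define $\hat A,\hat B$ as in \eqref{eq:AB} with $Y_{hl}$ in place of $p_l(x_h)$, and compute
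\begin{equation}\label{eq:Q}
Q=\sum_{i\in T}\bigl\{(Y_{ij}-x_{ij})(\hat A+\hat B-2x_{ij})-(\hat A-x_{ij})(\hat B-x_{ij})\bigr\}+\eta m(\hat B-\hat A)^2 .
\end{equation}
The last term serves to control the variance of the sum before it. The round ends by removing all the sets $T$ from $I$.

Let $Q_{\rm tot}$ be the sum of \eqref{eq:Q} over all classes, rounds and groups, and let $H$ be the sum of $1/\eta$ over all classes and rounds. Define
\[
\hat M=\bigl(2Q_{\rm tot}^++4k^2+6kH/\alpha\bigr)/n .
\]

\begin{theorem}\label{thm:test}
There are constants $c_k,C_k>0$, depending only on $k$, with the following properties.

\noindent(i) For every design and every isotonic $p$, we have $\pr\{M(p)\le\hat M\}\ge1-\alpha$ and
\[
\E\hat M\le C_k\bigl[\rho_n/\alpha+M(p)\log\{2e/M(p)\}\bigr],
\]
where the last term is zero if $M(p)=0$.

\noindent(ii) For every $n$ there is a design such that, when $p$ is the identity, every honest upper confidence bound for $M(p)$ is at least $c_k\rho_n$ with probability at least $0.98-\alpha$.
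\end{theorem}

For $k\le5$, the rate $\rho_n^{1/2}=n^{-2/(k+3)}$ equals the detection rate that Lee et al.\ (2023) obtain for the classical null hypothesis under Lipschitz smoothness. Isotonicity thus permits the inverted conclusion at the same rate. For $k\ge5$, the least favourable design consists of $n$ well separated predictions. The lower bound in this regime uses that coverage is required for the fixed design, as everywhere in this paper, and not merely on average over a random one.

\appendix

\section{Violations of isotonicity}\label{app:violation}
\renewcommand{\thetheorem}{A\arabic{theorem}}
\setcounter{theorem}{0}

Following the binary case in Dimitriadis et al.\ (2023), measure the failure of \eqref{eq:iso} by
\[
\gamma(p)=\max_j\sup_{v\preceq_jv'}\{p_j(v)-p_j(v')\}.
\]
The inequalities \eqref{eq:cp1} require no assumption on $p$. With probability at least $1-\alpha$, they give $L_l^\raw-\gamma(p)\le p_l\le U_l^\raw+\gamma(p)$ for all $l$. The second step in \eqref{eq:L} and \eqref{eq:U} uses $k-1$ of these bounds and one further comparison. This proves the following.

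\begin{theorem}
For any map $p\colon\Delta^\circ\to\Delta$,
\[
\pr\{L_j-k\gamma(p)\le p_j\le U_j+k\gamma(p)\text{ on }\Delta^\circ\text{ for all }j\}\ge1-\alpha .
\]
\end{theorem}

Hence $\max_j\sup_v\{L_j(v)-U_j(v)\}^+/(2k)$ is a lower confidence bound for $\gamma(p)$, and a crossing of the bounds rejects \eqref{eq:iso} at level $\alpha$. The absence of a crossing does not establish \eqref{eq:iso}.

\section{Proofs and technical lemmas}\label{app:proofs}
\renewcommand{\thelemma}{B\arabic{lemma}}
\renewcommand{\theequation}{B\arabic{equation}}
\setcounter{lemma}{0}
\setcounter{equation}{0}

The first lemma is a standard consequence of transportation duality. Related statements appear in Aurenhammer et al.\ (1998) and Com\u aneci and Joswig (2024).

\begin{lemma}\label{lem:split}
Let $S$ be a non-empty index set, and let $n_1,\dots,n_k\ge0$ be integers with sum $|S|$. There are $z\in\Delta^\circ$ and a partition of $S$ into sets $S_l$ of size $n_l$ such that $z\preceq_lx_i$ for all $l$ and all $i\in S_l$. The same holds with $x_i\preceq_lz$ in place of $z\preceq_lx_i$.
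\end{lemma}

\begin{proof}
Maximize $\sum_{i,l}\pi_{il}\log x_{il}$ over non-negative matrices with row sums $1$ and column sums $n_l$. This transportation problem has an optimal solution with entries in $\{0,1\}$, which defines the partition. By duality there are numbers $a_i,b_l$ with $a_i+b_l\ge\log x_{il}$, and with equality for $i\in S_l$. Take $z_l\propto e^{b_l}$. For $i\in S_l$ and any class $r$ we obtain $x_{il}/z_l\ge x_{ir}/z_r$, that is, $z\preceq_lx_i$. Minimizing instead gives the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sandwich}]
Apply Lemma~\ref{lem:split} to $S$ with $n_l=m$ for $l\ne j$. This gives $z$, the sets $G_l$, and a remainder on which $z\preceq_jx_i$. Apply the reversed version to this remainder, again with $n_l=m$ for $l\ne j$. This gives $z'$, the sets $G_l'$ and $T$. For isotonic $p$ and $i\in T$, it follows from \eqref{eq:config} that
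\[
A\le1-\sum_{l\ne j}p_l(z)=p_j(z)\le p_j(x_i)\le p_j(z')=1-\sum_{l\ne j}p_l(z')\le B.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:necessity}]
We construct a design and vectors $d_i$ with $\|d_i\|_2\ge1/(2k)$ such that, for every $\sigma\in\{-1,1\}^n$, some $p\in\mathcal P$ has $p(x_i)=x_i+\sigma_id_i$ for all $i$. This suffices. With uniformly random signs, the data have exactly the same law as under the identity, and $M(p)\ge1/(4k^2)$ for all signs. This gives (ii). Under this common law, an honest band contains one of $x_i\pm d_i$ at every $x_i$ with probability at least $1-\alpha$. It also contains $x_i$ at every $x_i$ with probability at least $1-\alpha$. Since $\|d_i\|_\infty\ge k^{-3/2}/2$, this gives (i).

For cyclic monotonicity, let $c=(1/k,\dots,1/k)$ and choose distinct $x_i=c+d_i\in\Delta^\circ$ with $\|d_i\|_2=1/(2k)$. This is possible because $k\ge3$. The function
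\[
\varphi(v)=\langle c,v\rangle+\max_h\,(1+\sigma_h)\langle d_h,v-x_h\rangle
\]
is convex, and all its subgradients lie in $\Delta$. Since $\langle d_h,x_i-x_h\rangle=\langle d_h,d_i\rangle-\|d_h\|_2^2\le0$, the maximum at $v=x_i$ is attained by $h=i$. Hence $c+(1+\sigma_i)d_i=x_i+\sigma_id_i$ is a subgradient at $x_i$. At all other points, let $p$ be any subgradient.

For the second class, choose distinct $t_i\in(0,1/2)$. Let $x_{i2}=(1+t_i)/k$ and $x_{ik}=(1-t_i)/k$, and let all other entries equal $1/k$. These predictions are pairwise incomparable under $\preceq_1$. With $\max\emptyset=0$, put
\[
p_1(v)=\max\Bigl\{\frac{2+\sigma_i}{2k}\colon x_i\preceq_1v\Bigr\},\qquad p_2(v)=\min\Bigl(v_2,\frac3{2k}\Bigr),
\]
and $p_l(v)=\min(v_l,1/k)$ for $2<l<k$. Each of these functions is isotonic in its own order, and their sum is at most one. Let $p_k$ be the remaining mass. Then $p(x_i)=x_i+\sigma_id_i$ with $d_i=(1,0,\dots,0,-1)/(2k)$.
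\end{proof}

In the proof of Theorem~\ref{thm:width}, Lemma~\ref{lem:sandwich} is applied to sets that depend on the unknown $p$, whereas the band uses rectangles only. The next lemma closes this gap. Lattice arguments of this kind are familiar for substitutes in economics (Gul and Stacchetti, 1999).

\begin{lemma}\label{lem:hull}
Let $p$ be isotonic, let $G$ be a non-empty index set, and suppose that $a_r\le p_r(x_i)\le b_r$ for all $i\in G$ and all classes $r$. Then every $v$ in the smallest $l$-rectangle containing $\{x_i\colon i\in G\}$ satisfies
\[
1-\sum_{r\ne l}b_r\le p_l(v)\le1-\sum_{r\ne l}a_r .
\]
\end{lemma}

\begin{proof}
The upper corner $y$ of the rectangle is given by $y_r/y_l=\min_{i\in G}x_{ir}/x_{il}$ for all $r$. Fix $r\ne l$ and let $i$ attain this minimum. For every class $s$ we have $y_s/y_l\le x_{is}/x_{il}$, and therefore $y_r/y_s\ge x_{ir}/x_{is}$. Thus $x_i\preceq_ry$, so $p_r(y)\ge a_r$. It follows that $p_l(v)\le p_l(y)\le1-\sum_{r\ne l}a_r$. The argument for the lower corner is the same with all inequalities reversed.
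\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
Let $\mathcal E$ be the event that $|Z_{Rl}-\E Z_{Rl}|\le(\lambda|R|)^{1/2}$ for all $l$ and all $R\in\mathcal R_l$. By the inequality of Hoeffding (1963), $\pr(\mathcal E^c)\le2kn^{2k-2}e^{-2\lambda}\le n^{-2}$. We work on $\mathcal E$.

For part (i), we may assume that $|S|>2(k-1)m$. Let $a_l$ and $b_l$ be the minimum and maximum of $p_l(x_i)$ over $i\in S$. Put $\beta=1-\sum_la_l$ and $\beta'=\sum_lb_l-1$, so that $\beta+\beta'=\osc(S)$. Fix $j$ and apply Lemma~\ref{lem:sandwich}. For $l\ne j$, let $R\in\mathcal R_l$ consist of all indices whose predictions lie in the smallest $l$-rectangle containing $\{x_h\colon h\in G_l\}$. Then $|R|\ge m$, and $z\preceq_lx_h$ for all $h\in R$. Lemma~\ref{lem:hull} gives $p_l(x_h)\le a_l+\beta$ for $h\in R$. By \eqref{eq:cp2},
\[
U_l^\raw(z)\le a_l+\beta+2\sqrt{\lambda/m}.
\]
For $i\in T$ we have $z\preceq_jx_i$ and $p_j(x_i)\le1-\sum_{l\ne j}a_l$. Hence \eqref{eq:L} yields
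\[
L_j(x_i)\ge p_j(x_i)-(k-1)\bigl(\beta+2\sqrt{\lambda/m}\bigr).
\]
In the same way, $L_l^\raw(z')\ge b_l-\beta'-2\sqrt{\lambda/m}$ for $l\ne j$, and
\[
U_j(x_i)\le p_j(x_i)+(k-1)\bigl(\beta'+2\sqrt{\lambda/m}\bigr).
\]
Each of the $k$ choices of $j$ excludes $2(k-1)m$ indices, which proves (i).

Part (ii) follows once we show that, for all $q\in\mathbb R^k$ and $\epsilon>0$,
\begin{equation}\label{eq:ball}
\#\{i\colon\|p(x_i)-q\|_\infty\le\epsilon,\ W(x_i)>6k^2\epsilon\}\le4\lambda/\epsilon^2 .
\end{equation}
If $k\epsilon>1$, the set is empty because $W\le1$. Otherwise let $m=\lceil\lambda/(k\epsilon)^2\rceil$, which is at most $2\lambda/(k\epsilon)^2$ because $\lambda\ge1$. The set $S=\{i\colon\|p(x_i)-q\|_\infty\le\epsilon\}$ has $\osc(S)\le2k\epsilon$, so (i) gives \eqref{eq:ball}.

For part (iii), let $\epsilon\le1/2$ and partition $\Delta$ into cells according to the integers $\lfloor q_l/(2\epsilon)\rfloor$, $l=1,\dots,k$. Each integer takes at most $1/\epsilon$ values, and their sum takes at most $k$ values. So there are at most $k\epsilon^{1-k}$ cells, each contained in a ball of radius $\epsilon$. Thus at most $4k\lambda\epsilon^{-(k+1)}$ indices have $W(x_i)>6k^2\epsilon$, and this is trivially true for $\epsilon>1/2$. The first claim follows on taking $\epsilon=2t(\lambda/n)^{1/(k+1)}$, since $4k\le2^{k+1}$. The second follows from $\int_0^\infty2t\min(1,t^{-k-1})\,dt\le3$.
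\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:new}]
Take $\epsilon=2t(\lambda/n)^{1/(k+1)}$, where we may assume that $k\epsilon\le1$. Use the integer $m$ and the cells of the preceding proof, and sort the indices $i\le n+1$ into cells by $p(X_i)$. Call $i$ enclosed if, for each $j$, the relations \eqref{eq:config} hold with $T=\{i\}$ for some $z,z'$ and some sets $G_l,G_l'$ of $m$ other indices from its cell. By Lemma~\ref{lem:sandwich}, at most $2k(k-1)m\le4\lambda/\epsilon^2$ indices per cell are not enclosed, and hence at most $nt^{-(k+1)}$ in total. By exchangeability, $n+1$ is among them with probability at most $t^{-(k+1)}$. If $n+1$ is enclosed and $\mathcal E$ holds, the proof of Theorem~\ref{thm:width}(i) applies at the point $X_{n+1}$, as it requires no outcome there. It gives $W(X_{n+1})\le6k^2\epsilon=tw_n$.
\end{proof}

The lower bounds use the following perturbations of the identity.

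\begin{lemma}\label{lem:perturb}
Let $a\ne b$ be classes, and let $f\colon\Delta^\circ\to[-1,1]$ be $1$-Lipschitz for $\|\cdot\|_\infty$. Define $q(v)$ by adding $v_av_bf(v)/3$ to entry $a$ of $v$ and subtracting it from entry $b$. Then $q$ is isotonic, and
\[
\sum_l\frac{\{q_l(v)-v_l\}^2}{v_l}\le\frac{f(v)^2}{36},\qquad
\sum_l\frac{\{q_l(v)-v_l\}^2}{q_l(v)}\le\frac{f(v)^2}{24}.
\]
\end{lemma}

\begin{proof}
Write $v_l\propto e^{\theta_l}$. If $v\preceq_jv'$, the logits can be chosen with $\theta_j'=\theta_j$ and $\theta_l'\le\theta_l$ for all $l$. It therefore suffices to show that $q_j$ is non-increasing in $\theta_l$ for $l\ne j$. Every entry of $v$ has $|\partial v_r/\partial\theta_l|\le v_l$. So $f$ is absolutely continuous in $\theta_l$, with $|\partial f/\partial\theta_l|\le v_l$ almost everywhere. For every $j$ we can thus write $q_j=v_j(1+\phi)$ with $|\phi|\le1/3$ and $|\partial\phi/\partial\theta_l|\le2v_l/3$. For $l\ne j$,
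\[
\partial q_j/\partial\theta_l=-v_jv_l(1+\phi)+v_j\,\partial\phi/\partial\theta_l\le0 .
\]
The first sum in the lemma equals $f(v)^2v_av_b(v_a+v_b)/9\le f(v)^2/36$. The second bound follows from $q_l(v)\ge2v_l/3$.
\end{proof}

Two proofs use the same type of design. There is $\kappa_k\in(0,1/2]$ such that, for each $N$, the set $\{v\in\Delta^\circ\colon v_1,v_2\ge1/4\}$ contains $N$ sites $y^{(1)},\dots,y^{(N)}$ at mutual $\|\cdot\|_\infty$-distance at least $2\epsilon$, where $\epsilon=\kappa_kN^{-1/(k-1)}$. For $N\le n$, spread the $n$ predictions as evenly as possible over the sites, so that each receives between $n/(2N)$ and $2n/N$ of them. For $\sigma\in\{-1,0,1\}^N$, apply Lemma~\ref{lem:perturb} with $(a,b)=(1,2)$ and
\begin{equation}\label{eq:tents}
f(v)=\sum_{s=1}^N\sigma_s\bigl(\epsilon-\|v-y^{(s)}\|_\infty\bigr)^+ .
\end{equation}
The resulting map is isotonic. At each site with $\sigma_s\ne0$, its first entry differs from that of the identity by at least $\epsilon/48$. Below, the subscript $0$ refers to the law of the data under the identity.

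\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Take $N=\lceil(n/\log n)^{(k-1)/(k+1)}\rceil$. Then $\epsilon$ is of order $(\log n/n)^{1/(k+1)}$ and $2n\epsilon^2/N\le(\log n)/2$. For large $n$ we also have $n^{1/4}\le N\le n$. Let $\Lambda_s$ be the likelihood ratio of $\sigma_s=1$ against $\sigma_s=0$ for the outcomes at site $s$. Lemma~\ref{lem:perturb} gives
\[
\max(\E_0\Lambda_s^2,\ \E_0\Lambda_s^{-1})\le(1+\epsilon^2/24)^{2n/N}\le n^{1/48}\le N^{1/12}.
\]
Let the $\sigma_s$ be independent Bernoulli variables with mean $\pi=N^{-2/3}$. The $\chi^2$-divergence of the resulting mixture from $\pr_0$ is at most $(1+\pi^2N^{1/12})^N-1$, which tends to zero. So the total variation distance tends to zero as well.

Call a site ambiguous if $N^{-1/6}\le\Lambda_s\le N^{1/6}$, and narrow if $W(y^{(s)})<\epsilon/48$. Given the data, the $\sigma_s$ are independent with odds $\pi\Lambda_s/(1-\pi)$. For large $n$, both values of $\sigma_s$ therefore have posterior probability at least $N^{-5/6}/2$ at an ambiguous site. At a narrow site, the band excludes at least one of the two. Let $F$ be the event that at least $N/4$ sites are both ambiguous and narrow. On $F$, the posterior probability of coverage is at most $\exp(-N^{1/6}/8)$. Honesty forces $F$ to have probability at most $\alpha+o(1)$ under the mixture, and hence also under $\pr_0$.

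By Markov's inequality, a given site fails to be ambiguous with $\pr_0$-probability at most $2N^{-1/12}$. With probability tending to one, fewer than $N/4$ sites do so. Thus, with probability at least $1-\alpha-o(1)$, at least $N/2$ sites are not narrow. These sites carry at least $n/4$ predictions.
\end{proof}

The next proof selects centres as in the facility location arguments of Mettu and Plaxton (2003) and B\u adoiu et al.\ (2005). Its second part is a two-point bound of the kind used by Cai et al.\ (2013).

\begin{proof}[Proof of Theorem~\ref{thm:design}]
For part (i), measure the distance between indices $i$ and $h$ by $\|p(x_i)-p(x_h)\|_\infty$. Go through the indices in order of non-decreasing $r_i$, and declare $i$ a centre unless an earlier centre is within distance $2r_i$. Every $i$ is then within distance $2r_i$ of a centre $c$ with $r_c\le r_i$.

For a centre $c$, let $S_c$ be the set of indices within distance $r_c$ of it. These sets are disjoint, and $|S_c|\ge r_c^{-2}$. Moreover, $r_i>r_c/2$ for $i\in S_c$. Otherwise $i$ would precede $c$, and a centre preceding $c$ would be within distance $2r_i+r_c\le2r_c$ of $c$. Consequently,
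\begin{equation}\label{eq:centres}
\sum_c\frac1{r_c}\le\sum_c|S_c|\,r_c\le2\sum_ir_i .
\end{equation}

Put $t_i=2\sqrt\lambda\,r_i$. If $t_i\le\epsilon$, then $i$ is within distance $\epsilon$ of a centre with $t_c\le\epsilon$. On $\mathcal E$, inequality \eqref{eq:ball} therefore gives
\[
\#\{i\colon t_i\le\epsilon<W(x_i)/(6k^2)\}\le\sum_{c\colon t_c\le\epsilon}4\lambda/\epsilon^2 .
\]
Integrating over $\epsilon>0$ and using \eqref{eq:centres}, we find
\[
\sum_i\Bigl\{\frac{W(x_i)}{6k^2}-t_i\Bigr\}^+\le\sum_c\frac{4\lambda}{t_c}\le4\sqrt\lambda\sum_ir_i .
\]
Hence $\sum_iW(x_i)\le36k^2\sqrt\lambda\sum_ir_i$ on $\mathcal E$. The complement of $\mathcal E$ adds at most $1/n\le\sum_ir_i$ to the expectation.

For part (ii), apply Lemma~\ref{lem:perturb} to the two classes with the largest entries in $x_i$ and to $f(v)=(r_i-\|v-x_i\|_\infty)^+$. By the definition of $r_i$, at most $r_i^{-2}$ indices $h$ have $f(x_h)\ne0$. The Kullback--Leibler divergence of the law of the data under $q$ from $\pr_0$ is thus at most $1/36$. By Pinsker's inequality, the total variation distance is below $0.12$. With $\pr_0$-probability at least $1-2\alpha-0.12\ge0.38$, an honest band at $x_i$ contains both $x_i$ and $q(x_i)$. These vectors are at distance $\tau_ir_i/3$, and $0.38/3>1/8$.
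\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
We begin part (i) with a single group. For $i\in T$ write
\[
d_i=p_j(x_i)-x_{ij},\qquad a_i=A-x_{ij},\qquad b_i=B-x_{ij},
\]
and put $g=B-A$. Lemma~\ref{lem:sandwich} gives $a_i\le d_i\le b_i$. The errors $\xi_i=Y_{ij}-p_j(x_i)$, $\xi_A=\hat A-A$ and $\xi_B=\hat B-B$ are independent and centred, and $\xi_A,\xi_B$ have variance at most $k/(4m)$. By \eqref{eq:bd} and $\eta\le1$,
\begin{equation}\label{eq:mean}
\sum_{i\in T}d_i^2+\eta mg^2\le\E Q\le\sum_{i\in T}d_i^2+2mg^2+\eta k/2 .
\end{equation}
After centring, the sum over $T$ in \eqref{eq:Q} equals
\[
\sum_i\xi_i(a_i+b_i)+\xi_A\sum_i(d_i-b_i)+\xi_B\sum_i(d_i-a_i)+(\xi_A+\xi_B)\sum_i\xi_i-m\xi_A\xi_B .
\]
These five terms are uncorrelated. Also $|a_i+b_i|\le2|d_i|+g$, while $|d_i-a_i|$ and $|d_i-b_i|$ are at most $g$. The variance of this sum is thus at most $2\sum_id_i^2+kmg^2+k^2/8$.

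Next, $\xi=\xi_B-\xi_A$ is $1/m$ times a sum of $2(k-1)m$ independent centred variables, each with second and fourth moments at most $1/4$. Hence $\E\xi^2\le k/(2m)$ and $\E\xi^4\le k^2/m^2$, which gives $\var\{m(g+\xi)^2\}\le4kmg^2+2k^2$. Together,
\begin{equation}\label{eq:var}
\var(Q)\le4\sum_{i\in T}d_i^2+10kmg^2+5k^2 .
\end{equation}

Now consider one round. Let $\bar Q$, $D$ and $\Gamma$ be the sums of $Q$, $\sum_{i\in T}d_i^2$ and $mg^2$ over its groups, and put $\mu=D/2+\eta\Gamma$. The groups are disjoint, and there are at most $N/(km)=1/(k\eta^2)$ of them. So \eqref{eq:mean} and \eqref{eq:var} imply
\[
\E\bar Q\ge D/2+\mu,\qquad\var(\bar Q)\le(10k/\eta)(\mu+1/\eta).
\]
For real $y$ and $t>0$ we have $(y-\mu)^+\le t+y^2/\{4(\mu+t)\}$. Taking $y=\E\bar Q-\bar Q$ and $t=1/\eta$ yields
\begin{equation}\label{eq:round}
\E(D-2\bar Q)^+\le2(1+5k/2)/\eta\le6k/\eta .
\end{equation}
For each class, fewer than $4k$ indices remain after the last round. Thus $nM(p)\le4k^2+\sum D$, where the sum is over all classes and rounds. Adding up \eqref{eq:round}, which requires no independence between rounds, we obtain
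\[
\E\{nM(p)-4k^2-2Q_{\rm tot}\}^+\le6kH .
\]
Markov's inequality proves the coverage claim.

To bound $\E\hat M$, let $C$ denote constants depending only on $k$. Predictions in one group differ by at most $k/K$ in each entry. By \eqref{eq:AB} and the Cauchy--Schwarz inequality,
\[
D+\Gamma\le C\Bigl\{N/K^2+\sum_{i\in I}\|p(x_i)-x_i\|_2^2\Bigr\}\le C\bigl[N/K^2+\min\{nM(p),2N\}\bigr].
\]
Up to factors depending on $k$, the ratio $N/m$ equals $N^{2(k-1)/(k+3)}$ for $k\le5$ and $N$ for $k\ge5$. Hence $N/K^2$ and $1/\eta$ are both at most $CN\rho_N$. By \eqref{eq:mean}, $\E\bar Q\le D+2\Gamma+1/\eta$, and by \eqref{eq:round}, $\E(-\bar Q)^+\le3k/\eta$. Therefore
\[
\E\bar Q^++1/\eta\le C\bigl[N\rho_N+\min\{nM(p),2N\}\bigr].
\]
In each round, fewer than $K^{k-1}(2k-1)m\le N/2$ indices are left without a group, so at least $N/(4k)$ are removed. Thus $N\le ne^{-s/(4k)}$ after $s$ rounds. Since $N\rho_N$ is a power of $N$ with exponent at least $1/5$, its sum over all rounds is at most $Cn\rho_n$. The sum of $\min\{nM(p),2N\}$ is at most $CnM(p)\log\{2e/M(p)\}$. This proves (i).

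Part (ii) uses the usual mixture with random signs (Ingster and Suslina, 2003). Take the design described before \eqref{eq:tents} with $N=\min\{n,\lceil n^{2(k-1)/(k+3)}\rceil\}$ sites, and let $\sigma$ be uniform on $\{-1,1\}^N$. Each resulting map is isotonic and has $M(p)\ge(\epsilon/48)^2\ge c_k\rho_n$. At a site with $n_s$ observations, the likelihood ratio of the mixture has second moment
\[
\{(1+\vartheta_s)^{n_s}+(1-\vartheta_s)^{n_s}\}/2\le\exp(n_s^2\vartheta_s^2/2)
\]
under $\pr_0$, where $\vartheta_s\le\epsilon^2/36$ is the first sum in Lemma~\ref{lem:perturb}. If $N=n$, then all $n_s=1$ and the mixture equals $\pr_0$. Otherwise $n^2\epsilon^4/N\le1$, and the product of the second moments is at most $e^{1/648}$. In either case, the total variation distance between the mixture and $\pr_0$ is below $0.02$. Under the mixture, an honest bound is at least $c_k\rho_n$ with probability at least $1-\alpha$, and the claim follows.
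\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Aurenhammer, F., Hoffmann, F., and Aronov, B. (1998). Minkowski-type theorems and least-squares clustering. \emph{Algorithmica}, 20:61--76.
\item B\u adoiu, M., Czumaj, A., Indyk, P., and Sohler, C. (2005). Facility location in sublinear time. In \emph{International Colloquium on Automata, Languages and Programming}.
\item Bao, H., Eshraghi, A., and Wang, Y. (2026). Brenier isotonic regression. arXiv:2603.10452.
\item Barber, R. F. (2020). Is distribution-free inference possible for binary regression? \emph{Electronic Journal of Statistics}, 14:3487--3524.
\item Berry, S., Gandhi, A., and Haile, P. (2013). Connected substitutes and invertibility of demand. \emph{Econometrica}, 81:2087--2111.
\item Berta, E., Bach, F., and Jordan, M. (2024). Classifier calibration with ROC-regularized isotonic regression. In \emph{International Conference on Artificial Intelligence and Statistics}. arXiv:2311.12436.
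\item Bhatia, R. and Davis, C. (2000). A better bound on the variance. \emph{American Mathematical Monthly}, 107:353--357.
\item Cai, T. T., Low, M. G., and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. \emph{The Annals of Statistics}, 41:722--750.
\item Clopper, C. J. and Pearson, E. S. (1934). The use of confidence or fiducial limits illustrated in the case of the binomial. \emph{Biometrika}, 26:404--413.
\item Com\u aneci, A. and Joswig, M. (2024). Tropical medians by transportation. \emph{Mathematical Programming}, 205:813--839.
\item Datta, A., Mukherjee, S., and Sen, B. (2024). Optimal confidence bands for shape-restricted regression in multidimensions. arXiv:2401.12753.
\item Dimitriadis, T., D\"umbgen, L., Henzi, A., Puke, M., and Ziegel, J. (2023). Honest calibration assessment for binary outcome predictions. \emph{Biometrika}, 110:663--680. arXiv:2203.04065.
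\item D\"umbgen, L. (2003). Optimal confidence bands for shape-restricted curves. \emph{Bernoulli}, 9:423--449.
\item Fagerland, M. W., Hosmer, D. W., and Bofin, A. M. (2008). Multinomial goodness-of-fit tests for logistic regression models. \emph{Statistics in Medicine}, 27:4238--4253.
\item Gopalan, P., Hu, L., and Rothblum, G. N. (2024). On computationally efficient multi-class calibration. In \emph{Conference on Learning Theory}.
\item Gul, F. and Stacchetti, E. (1999). Walrasian equilibrium with gross substitutes. \emph{Journal of Economic Theory}, 87:95--124.
\item Gupta, C. and Ramdas, A. (2022). Top-label calibration and multiclass-to-binary reductions. In \emph{International Conference on Learning Representations}.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30.
\item Ingster, Y. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, New York.
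\item Lee, D., Huang, X., Hassani, H., and Dobriban, E. (2023). T-Cal: An optimal test for the calibration of predictive models. \emph{Journal of Machine Learning Research}, 24.
\item Mettu, R. R. and Plaxton, C. G. (2003). The online median problem. \emph{SIAM Journal on Computing}, 32:816--832.
\item Sun, Y., Chaudhari, P., Barnett, I. J., and Dobriban, E. (2024). A confidence interval for the $\ell_2$ expected calibration error. arXiv:2408.08998.
\item Widmann, D., Lindsten, F., and Zachariah, D. (2019). Calibration tests in multi-class classification: A unifying framework. In \emph{Advances in Neural Information Processing Systems}.
\item Yang, F. and Barber, R. F. (2019). Contraction and uniform convergence of isotonic regression. \emph{Electronic Journal of Statistics}, 13:646--677.
\end{list}

\end{document}
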